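# Contractive Weight Dynamics in Hidden Information Problems: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual recursive methods summarize a contract by a weight on the agent's utility. This paper asks when the optimal weight process has a unique invariant distribution. Taste shocks are private and i.i.d., the principal is more patient than the agent, and utility is strictly concave and satisfies Inada conditions. With two shock values, uniqueness holds for all such utility functions and discount factors if and only if the shock distribution satisfies an explicit inequality. For equally likely shocks, their ratio must be at most $\sqrt2$. The counterexamples beyond the threshold have smooth utility and small discount factors. Sufficient conditions for uniqueness are given for any finite number of shocks.

**JEL codes:** C61, C62, D82, D86.

**Keywords:** Dynamic Contracts, Duality, Iterated Function Systems, Social Discounting.

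## 1 Introduction

A dual recursive formulation of an incentive problem delivers a Bellman operator and a law of motion for weights. Messner, Pavoni, and Sleet (2012), henceforth MPS, ask when the first is contractive. This paper asks the same of the second. The answer bears on whether an optimal contract forgets the position from which the agent started.

The setting is the hidden information problem in Example 2 of MPS, with the agent's discount factor $\delta$ below the principal's factor $\beta$. MPS observe in their Section 7.1 that expected weights then revert to their mean at the rate $\delta/\beta$. They suggest that limit theorems for iterated function systems give ergodicity in some circumstances, which they leave unspecified. The difficulty is that the law of motion need not be monotone. Two agents who report the same shock can exchange ranks, and mean reversion then need not bring them closer.

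I show that incentive compatibility limits these reversals in a way that does not depend on the utility function. Suppose that there are two taste shocks $\theta_L<\theta_H$, with probabilities $p$ and $q$ and mean $\bar\theta$. The invariant distribution is unique for every strictly concave Inada utility function and all $\delta<\beta$ if and only if

$$\Gamma_0:=\Big(\frac{\bar\theta}{p\,\theta_L}\Big)^{p}\Big(\frac{\theta_H}{\theta_L}-1\Big)^{q}\le 1. \tag{1}$$

For $p=1/2$ this says $\theta_H/\theta_L\le\sqrt2$. Under (1), the law of motion contracts on average. If (1) fails, $\delta/\beta$ is near one and $\beta$ is small, then some smooth utility function produces several invariant distributions. When $\theta_H/\theta_L\le1+1/p$, that function can be taken bounded, as MPS require. For larger ratios, an unbounded utility function produces a continuum of invariant distributions with disjoint supports.

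The contraction argument works for any finite number of shocks and allows for bunching. It gives uniqueness for all these utility functions when an explicit index of shock dispersion is small. It also gives uniqueness for equally likely shocks $1,\dots,S$ and any constant relative risk aversion of at least $1/2$.

Section 2 explains the threshold in a simple case. Section 3 sets out the problem and its dual formulation. Section 4 gives conditions for contraction, and Section 5 constructs the counterexamples. The longer supporting proofs are in the Appendix.

### 1.1 Related literature

The model is due to Atkeson and Lucas (1992), who take $\delta=\beta$, and Farhi and Werning (2007), who take $\delta<\beta$. The latter paper is the closest to this one. It establishes mean reversion, bounds the level of next period's weight, and gives conditions for an invariant distribution to exist. The bounds below concern slopes of the law of motion. Sleet and Yeltekin (2009) use the iterated function system structure of the weights. The standard route to uniqueness, that of Hopenhayn and Prescott (1992), requires a monotone law of motion. I know of no earlier uniqueness theorem for this model that allows general utility and a non-monotone law, and of no example of non-uniqueness.

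Under limited commitment, Kocherlakota (1996) and Foss, Shneer, Thomas, and Worrall (2018) obtain uniqueness from monotonicity and regeneration. Bloedel, Krishna, and Leukhina (2025) prove immiseration with persistent private information. Marcet and Marimon (2019) and Pavoni, Sleet, and Messner (2018) develop the recursive multiplier approach.

Three techniques are borrowed. The passage from average contraction to uniqueness follows Barnsley and Elton (1988) and Diaconis and Freedman (1999). Choosing dynamics first and rationalizing them at a small discount factor goes back to Boldrin and Montrucchio (1986). Obtaining an invariant distribution away from a repelling invariant set is the method of stochastic persistence theory; see Benaïm and Schreiber (2009).

## 2 A Simple Example

Let the shocks be $\theta_L=1$ and $\theta_H=r>1$, equally likely, and put $\gamma=\delta/\beta$. Let $\kappa(y)$ be the cost of current utility $y$, and let $w(\lambda)$ be the lifetime utility of an agent with weight $\lambda>0$. Both $\kappa'$ and $w$ are strictly increasing. As Section 3 shows, the optimal contract splits $\lambda$ into numbers $x_L,x_H$ with mean $\lambda$. After shock $s$ the new weight is $g_s=1-\gamma+\gamma x_s$, and

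$$\kappa'(y_L)=x_L,\qquad \kappa'(y_H)=(r-1)\lambda+x_H,\qquad y_L+\delta w(g_L)=y_H+\delta w(g_H).$$

Raise $\lambda$, and let $\xi_s$ be the change in $x_s$ per unit change in $\lambda$, so that $\xi_L+\xi_H=2$. If $\xi_L\le0$, the right side of the last equation rises and the left side does not. If $\xi_H\le-(r-1)$, the left side rises and the right side falls. Hence $\xi_L>0$ and $\xi_H>-(r-1)$, which gives

$$|\xi_L\xi_H|\le\max\{1,\ r^2-1\}.$$

Thus, for $r\le\sqrt2$, the expected log distance between two weights falls by at least $\log(1/\gamma)$ in one period. For larger $r$, the question is whether one utility function can keep the slopes near their extremes often enough to hold two agents apart.

## 3 Hidden information problems

Shocks $s_t\in\{1,\dots,S\}$, $t\ge0$, are i.i.d. with probabilities $p_s>0$, where $S\ge2$. The associated tastes are $0<\theta_1<\dots<\theta_S$, with mean $\bar\theta$. The agent's period payoff is $\theta_s$ times the utility $v$ of consumption. Throughout, $0<\delta<\beta<1$ and $\gamma=\delta/\beta$.

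**Assumption 1.** *$v:(0,\infty)\to\mathbb R$ is continuously differentiable, strictly increasing and strictly concave, with $v'(0+)=\infty$ and $v'(\infty)=0$.*

If $v$ is bounded below, normalize $v(0)=v(0+)=0$ and let $\Lambda=\mathbb R$. Otherwise let $\Lambda=(0,\infty)$. Let $Y$ be the range of $v$. For a fixed shadow price of resources $\psi>0$, let $\kappa=\psi v^{-1}$ on $Y$ and $\kappa=\infty$ elsewhere.

A plan specifies utilities $y_t(s^t)\in Y$. The agent's continuation payoff is $U_t=E_t\sum_{k\ge0}\delta^k\theta_{s_{t+k}}y_{t+k}$, where $E_t$ conditions on the shocks before $t$. Let $\Omega$ be the set of plans with $E\sum_t\beta^t(|y_t|+\kappa(y_t))<\infty$ that satisfy, for all $t,s^{t-1},s,s'$,

$$\theta_sy_t(s^{t-1},s)+\delta U_{t+1}(s^{t-1},s)\ \ge\ \theta_sy_t(s^{t-1},s')+\delta U_{t+1}(s^{t-1},s').$$

The principal's problem at weight $\lambda$ is

$$V^*(\lambda)=\sup_{\Omega}\ F+(\lambda-1)U_0,\qquad F=E\sum_{t\ge0}\beta^t\big[\theta_{s_t}y_t-\kappa(y_t)\big]. \tag{2}$$

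Here $\lambda=1+\mu$ in the notation of MPS. Given multipliers $\eta_{ss'}\ge0$ on the first period constraints, define $x_s$ and $\rho_s$ by

$$p_sx_s=p_s\lambda+\sum_{s'}(\eta_{ss'}-\eta_{s's}),\qquad p_s\rho_s=p_s\theta_s\lambda+\sum_{s'}(\theta_s\eta_{ss'}-\theta_{s'}\eta_{s's}).$$

With $\nu(\rho)=\sup_y[\rho y-\kappa(y)]$, the dual Bellman operator is

$$\mathscr D(V)(\lambda)=\inf_{\eta\ge0}\sum_sp_s\big[\nu(\rho_s)+\beta V(1-\gamma+\gamma x_s)\big].$$

The partial sums

$$h_s=\sum_{s'\le s}p_{s'}(x_{s'}-\lambda),\qquad k_s=\sum_{s'\le s}p_{s'}(\rho_{s'}-\theta_{s'}\lambda)$$

satisfy $h_S=k_S=0$. The next proposition collects the largely standard facts that are needed.

**Proposition 1.** *Let Assumption 1 hold and let $\lambda\in\Lambda$.*

*(i) Problem (2) has a unique solution. Its payoff $w(\lambda)=U_0$, first period utilities $y_s$ and continuation payoffs $w_s=U_1(s)$ are continuous in $\lambda$, and $w$ is strictly increasing.*

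*(ii) $V^*(\lambda)=\mathscr D(V^*)(\lambda)$. The infimum is attained, and all minimizers give the same $x_s(\lambda)$. The maps $g_s=1-\gamma+\gamma x_s$ send $\Lambda$ continuously into itself. After shock $s$, the solution continues with the solution at $g_s(\lambda)$.*

*(iii) If $\lambda\le0$, then $x_s=\lambda$. If $\lambda>0$, then $\rho_s=\kappa'(y_s)>0$ for all $s$ and, for each $s<S$,*

$$\theta_sy_s+\delta w_s=\theta_sy_{s+1}+\delta w_{s+1}, \tag{3}$$

$$y_s=y_{s+1}\quad\text{or}\quad k_s=\theta_sh_s. \tag{4}$$

*Proof.* See Appendix A. ∎

The *optimal weight process* is $\lambda_{t+1}=g_{s_t}(\lambda_t)$. A *steady state* is an invariant probability distribution of this process on $\Lambda$. By (i), distinct steady states give distinct distributions of lifetime utility. Since $\sum_sp_sx_s=\lambda$,

$$E\lambda_t=1+\gamma^t(\lambda_0-1). \tag{5}$$

## 4 Contraction

Measure the dispersion of shocks by

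$$c=\max_{s\ge2}c_s,\qquad c_s=\frac1{p_s}\Big(\frac1{\theta_{s-1}}-\frac1{\theta_s}\Big)\sum_{s'\ge s}p_{s'}\theta_{s'}.$$

With two shocks, $c=\theta_2/\theta_1-1$.

**Proposition 2.** *Let Assumption 1 hold. Then $x_1(\lambda)$ and each $x_s(\lambda)+c\lambda$ are nondecreasing on $\Lambda$.*

*Proof.* By continuity and Proposition 1(iii), it suffices to compare each $\lambda>0$ with all sufficiently close $\tilde\lambda>\lambda$.

*Step 1: a common bunching pattern.* For each $s$, one of the equalities in (4) holds at both weights. Indeed, an equality that fails at $\lambda$ also fails nearby, and if both hold at $\lambda$ we take one that holds at $\tilde\lambda$. Hence the shocks split into consecutive groups $j=1,\dots,J$ with the following properties at both weights. The vector $(y_s,w_s,\rho_s,x_s)$ is constant within each group, and $k_s=\theta_sh_s$ at each group's last shock.

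Let group $j$ have probability $P_j$, mean taste $m_j$ and largest taste $\tau_j$. Put $\tau_0=0$, so that $\tau_{j-1}<m_j\le\tau_j$. A dot denotes the change from $\lambda$ to $\tilde\lambda$, divided by $\tilde\lambda-\lambda$. Evaluate $\dot h_j$ at the last shock of group $j$, with $\dot h_0=\dot h_J=0$. Then

$$P_j\dot x_j=P_j+\dot h_j-\dot h_{j-1},\qquad P_j\dot\rho_j=P_jm_j+\tau_j\dot h_j-\tau_{j-1}\dot h_{j-1}. \tag{6}$$

Consequently,

$$P_j(\dot\rho_j-\tau_j\dot x_j)=P_j(m_j-\tau_j)+(\tau_j-\tau_{j-1})\dot h_{j-1}, \tag{7}$$

$$P_j(\dot\rho_j-\tau_{j-1}\dot x_j)=P_j(m_j-\tau_{j-1})+(\tau_j-\tau_{j-1})\dot h_j. \tag{8}$$

By Proposition 1, $\dot y_j$ has the sign of $\dot\rho_j$ and $\dot w_j$ has the sign of $\dot x_j$. By (3), there are numbers $Z_0,\dots,Z_J$ such that, for every $j$,

$$Z_{j-1}=\tau_{j-1}\dot y_j+\delta\dot w_j,\qquad Z_j=\tau_j\dot y_j+\delta\dot w_j.$$

*Step 2: every $Z_j$ is positive.* Suppose that $Z_{j-1}\le0$ and $\dot h_{j-1}\le0$ for some $1\le j\le J$. By (7), $\dot\rho_j>0$ would imply $\dot x_j>0$ and so $Z_{j-1}>0$. Thus $\dot\rho_j\le0$. This gives $Z_j\le0$ and, by (6), $\dot h_j<0$. Repeating the argument gives $\dot h_J<0$, a contradiction.

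Suppose instead that $Z_j\le0$ and $\dot h_j\ge0$ for some $1\le j\le J$. By (8), $\dot x_j\ge0$ would imply $\dot\rho_j>0$ and so $Z_j>0$. Thus $\dot x_j<0$. Since $Z_{j-1}$ is a convex combination of $Z_j$ and $\delta\dot w_j$, we get $Z_{j-1}\le0$. Also $\dot h_{j-1}>0$ by (6). Repeating the argument gives $\dot h_0>0$, a contradiction.

Hence all $Z_j$ are positive. In particular $\dot x_1>0$, and in every group $\dot x_j>0$ or $\dot\rho_j>0$.

*Step 3: the bound.* Let $T_j=\sum_{i>j}P_im_i$. We show by downward induction that $\tau_j\dot h_j\le T_j$. This holds at $J$. Suppose it holds at $j$. If $\dot\rho_j>0$, the second equation in (6) gives it at $j-1$. If $\dot x_j>0$, the first gives $\dot h_{j-1}<P_j+T_j/\tau_j$, which also suffices.

Now suppose that $\dot x_j\le0$. Then $j\ge2$ and $\dot\rho_j>0$, so (6) gives

$$P_j\dot x_j>P_j+\dot h_j-\frac{P_jm_j+\tau_j\dot h_j}{\tau_{j-1}}\ge P_j+\frac{T_j}{\tau_j}-\frac{T_{j-1}}{\tau_{j-1}}=-\sum_{s\in\text{group }j}p_sc_s\ge-P_jc.$$

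The second inequality uses $\dot h_j\le T_j/\tau_j$, and the equality is a telescoping sum. ∎

A joint restriction on utility and shocks rules out reversals altogether. Put $\theta_0=0$.

**Assumption 2.** *$\kappa'$ is convex, and $p_s/(\theta_s-\theta_{s-1})$ is nondecreasing in $s$.*

The first part holds for constant relative risk aversion of at least $1/2$, including logarithmic utility. The second holds for equally likely shocks $\theta_s=s$.

**Proposition 3.** *Under Assumptions 1 and 2, every $x_s$ is nondecreasing.*

*Proof.* Keep the notation of the last proof. The ratios $d_j=P_j/(\tau_j-\tau_{j-1})$ are nondecreasing. Suppose that $j$ is the first group with $\dot x_j<0$. Then $j\ge2$ and $\dot\rho_j>0$, and (7) gives $\dot h_{j-1}>d_j\dot\rho_j>0$.

Let $l$ be the last index below $j$ with $\dot h_l\le0$. For $l<i<j$, (8) gives $\dot\rho_i>0$. Put $a=\dot y_j/\dot\rho_j>0$. Since $(\kappa')^{-1}$ is concave and $\rho_i\le\rho_j$ at both weights, $\dot y_i\ge a\dot\rho_i$. Using $Z_l>0$ and then (6),

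$$Z_{j-1}>\sum_{l<i<j}(\tau_i-\tau_{i-1})\dot y_i\ge\frac a{d_j}\sum_{l<i<j}P_i\dot\rho_i\ge\frac a{d_j}\tau_{j-1}\dot h_{j-1}>\tau_{j-1}\dot y_j.$$

Hence $\dot w_j>0$, contradicting $\dot x_j<0$. ∎

Define

$$\Xi=\Big\{\xi\in\mathbb R^S:\ \sum_sp_s\xi_s=1,\ \ \xi_1\ge0,\ \ \xi_s\ge-c\ \text{ for all }s\Big\},\qquad \Gamma=\max_{\xi\in\Xi}\prod_s|\xi_s|^{p_s}.$$

The constant $\Gamma\ge1$ depends only on the shock distribution. If $c\le0.278$, then $\log|z|\le z-1$ for all $z\ge-c$, so $\Gamma=1$. With two shocks, the product is at most one where $\xi_2\ge0$, and it increases with $|\xi_2|$ where $\xi_2<0$. In that case $\Gamma=\max\{1,\Gamma_0\}$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\gamma\Gamma<1$ or that Assumption 2 holds. There are $\alpha\in(0,1]$ and $\chi<1$ such that any two optimal weight processes driven by the same shocks satisfy*

$$E|\lambda_t-\tilde\lambda_t|^\alpha\le\chi^t|\lambda_0-\tilde\lambda_0|^\alpha. \tag{9}$$

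*There is a unique steady state, and the law of $\lambda_t$ converges weakly to it from every initial weight. Under Assumption 2, (9) holds with equality for $\alpha=1$ and $\chi=\delta/\beta$.*

*Proof.* By Proposition 2, the vector of difference quotients of $x$ between any two weights lies in the compact set $\Xi$. As $\alpha\downarrow0$, power means decrease to the geometric mean. So if $\gamma\Gamma<1$, the open sets $\{\xi:\sum_sp_s|\gamma\xi_s|^\alpha<1\}$ increase and cover $\Xi$. One of them contains $\Xi$, and iteration gives (9). Under Assumption 2 the quotients are nonnegative, so $\sum_sp_s|\gamma\xi_s|=\gamma$.

The maps $g_s$ are Lipschitz and extend to the closure of $\Lambda$. By (9), successive differences of $g_{s_0}\circ\dots\circ g_{s_t}(\lambda_0)$ have summable $\alpha$-th moments. This sequence therefore converges almost surely, to a limit that does not depend on $\lambda_0$. Its terms have the laws of $\lambda_{t+1}$. So the law $\pi$ of the limit is invariant and attracts every initial law.

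If $\Lambda=(0,\infty)$, it remains to exclude mass at zero. No positive weight is mapped to zero, and $\sum_sp_sg_s(0)=1-\gamma>0$. Invariance thus forces $\pi(\{0\})=0$. ∎

## 5 Multiplicity

Now let there be two shocks, $L$ and $H$, with probabilities $p$ and $q$. Rescale $v$ so that $\theta_L=1$. Then $\theta_H=1+c$ and $\bar\theta=1+qc$.

The construction starts from a discrete invariant set of weights. Each of its points is then enlarged to a short interval. On these intervals the slopes of the law of motion can be chosen within the bounds of Proposition 2, and the utility function is defined last.

### 5.1 Verifying a law of motion

Take a set $\mathscr J\subset\mathbb R$ with $\inf\mathscr J>0$, maps $G_L,G_H:\mathscr J\to\mathscr J$, and a function $W:\mathscr J\to\mathbb R_+$. Define the following functions of $\lambda\in\mathscr J$:

$$x_s=\frac{G_s-1+\gamma}\gamma,\qquad\rho_L=x_L,\qquad\rho_H=c\lambda+x_H, \tag{10}$$

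$$\bar\theta y_H=W-\delta\,W\circ G_H,\qquad y_L=y_H-\delta\,(W\circ G_L-W\circ G_H). \tag{11}$$

**Lemma 1.** *Let Assumption 1 hold with $v(0)=0$. Suppose that:*

*(a) $px_L+qx_H=\lambda$, $x_L\ge x_H$ and $\rho_L\le\rho_H$ on $\mathscr J$;*

*(b) $\kappa'(y_s)=\rho_s$ on $\mathscr J$;*

*(c) from every point of $\mathscr J$, the process generated by $G$ satisfies $\sum_t\beta^tE[\lambda_tW(\lambda_t)]<\infty$.*

*Then $g_s=G_s$ on $\mathscr J$.*

*Proof.* See Appendix A. ∎

### 5.2 A discrete invariant set

Call $pc\le1$ *Case I* and $pc>1$ *Case II*. The discrete set is indexed by levels $i=0,1,\dots$. Shock $s$ moves level $i$ to level $s(i)$, where

$$L(i)=i+m,\qquad H(i)=\max\{i-n,0\}.$$

**Lemma 2.** *For every $\gamma<1$ close enough to one, there are $m$, $n$, $X>1$ and weights $0<b_0<b_1<\cdots$ with the following properties.*

*(i) $b_iX^{-i}$ has a positive limit, and the maps $G_s(b_i)=b_{s(i)}$ satisfy Lemma 1(a).*

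*(ii) The numbers $\rho_{is}=\rho_s(b_i)$ are positive, pairwise distinct and increasing in $i$. The ratio $\rho_{iH}/\rho_{iL}$ has a limit $\zeta>1$ that is not an integer power of $X$.*

*(iii) In Case I, $m$ and $n$ are positive integers and $\zeta<X$. The equation $pz^m+qz^{-n}=\gamma$ holds at $z=X$ and at some $z=X_0\in(1,X)$. In Case II, $m=1$, $n=\infty$ and $X=\gamma/p$.*

*Proof.* See Appendix A. ∎

Fix such a $\gamma$ and these objects. From now on $\delta$ is small and $\beta=\delta/\gamma$. Put $\omega_i=X^{-2i}$ in Case I and $\omega_i=1$ in Case II.

**Lemma 3.** *For all small $\delta$, there are increasing values $W(b_i)=w_i\ge1$ such that the numbers $y_{is}=y_s(b_i)$ given by (11) are positive and are ordered strictly as the $\rho_{is}$ are. Moreover, with positive constants that may depend on $\delta$:*

*(i) the distance from $y_{is}$ to zero and to each of the other such numbers is at least a constant times $\omega_iX^i$;*

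*(ii) $w_i$ is bounded in Case I, and $w_i=O((\delta\bar\theta)^{-i})$ in Case II.*

*Proof.* See Appendix A. ∎

### 5.3 Constructing the utility function

**Proposition 4.** *Let $0<e_i=O(X^i)$. Let $f_{is}:[-e_i,e_i]\to[-e_{s(i)},e_{s(i)}]$ be smooth maps with*

$$f_{is}(0)=0,\qquad pf_{iL}(u)+qf_{iH}(u)=\gamma u,\qquad f_{iL}'>0,\qquad f_{iH}'>-\gamma c. \tag{12}$$

*For all small $\delta$, there are $\varepsilon>0$ and a $C^\infty$ utility function satisfying Assumption 1, with $v''<0$ and $v(0)=0$, such that*

$$g_s(b_i+\varepsilon u)=b_{s(i)}+\varepsilon f_{is}(u)\qquad\text{for all }i,\ s\text{ and }|u|\le e_i. \tag{13}$$

*The intervals $J_i=[b_i-\varepsilon e_i,b_i+\varepsilon e_i]$ are disjoint and lie in $[b_i/2,2b_i]$. In Case I, $v$ is bounded.*

*Proof.* The claim about the intervals holds for small $\varepsilon$ by Lemma 2(i). On $\mathscr J=\bigcup_iJ_i$, define $G_s$ by the right side of (13), and let $W(b_i+\varepsilon u)=w_i+\varepsilon\omega_iu$.

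Conditions (12) bound every $|f'_{is}|$ by a constant that depends only on $p$ and $c$. The ratios $\omega_{s(i)}/\omega_i$ are also bounded. On $J_i$, therefore, the derivatives of (10) and (11) with respect to $\lambda$ satisfy

$$\rho_L'=f_{iL}'/\gamma>0,\qquad\rho_H'=c+f_{iH}'/\gamma>0,\qquad y_s'=\omega_i\big(1/\bar\theta+O(\delta)\big),$$

with the error uniform in $i$ and $\varepsilon$. Fix $\delta$ small enough that $y_s'>0$ and Lemma 3 applies.

Each set $\{(\rho_s(\lambda),y_s(\lambda)):\lambda\in J_i\}$ is now a smooth arc of positive slope through $(\rho_{is},y_{is})$. Its width is $O(\varepsilon X^i)$ and its height is $O(\varepsilon\omega_iX^i)$. By Lemma 2, $\rho_{is}$ is at least a constant times $X^i$ away from zero and from the other $\rho_{i's'}$. Together with Lemma 3(i), this shows that for small $\varepsilon$ the arcs lie in the positive quadrant and are strictly ordered, in the same way in both coordinates. For small $\varepsilon$ we also have $W\ge0$, since $w_i\ge y_{iH}$. Condition (a) of Lemma 1 follows from (12) and the ordering of the intervals and arcs.

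Only finitely many arcs lie over any bounded set of $\rho$. Join them into the graph of a smooth function of $\rho\in(0,\infty)$ that has positive derivative and tends to zero at zero. Let $(0,\bar y)$ be its range and $\kappa'$ its inverse, and set $\kappa(0)=0$. In Case I, $\bar y<\infty$.

Between $y_{i-1,H}$ and $y_{iH}$, $\kappa$ rises by at least $\rho_{i-1,H}(y_{iH}-y_{i-1,H})$, which is bounded away from zero. So $\kappa(y)\to\infty$ as $y\uparrow\bar y$. Hence $v(z)=\kappa^{-1}(\psi z)$ is defined for all $z\ge0$ and has the stated properties, and condition (b) holds.

In Case I, condition (c) holds because $W$ and $E\lambda_t$ are bounded. In Case II, starting from level $i_0$, the level at date $t$ is $i_0+t$ with probability $p^t$, and is $k<t$ with probability $qp^k$. Since $pX/\delta=1/\beta$,

$$\sum_t\beta^tE[\lambda_tW(\lambda_t)]\le C\sum_t\beta^t\sum_{k\le t}(\beta\bar\theta)^{-k}=\frac C{1-\beta}\sum_k\bar\theta^{-k}<\infty.$$

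Lemma 1 now gives (13). ∎

**Theorem 2.** *Suppose that there are two shocks and $\Gamma_0>1$. Fix any $\gamma<1$ close enough to one, and let $\delta=\gamma\beta$. For every sufficiently small $\beta$, there is a $C^\infty$ utility function satisfying Assumption 1, with $v''<0$, such that:*

*(i) if $\theta_H/\theta_L\le1+1/p$, then $v$ is bounded and there are at least two steady states;*

*(ii) if $\theta_H/\theta_L>1+1/p$, then there is a continuum of steady states with pairwise disjoint supports.*

*Proof.* Take $\gamma>\max\{p,1/\Gamma_0\}$ for which Lemma 2 holds. We use the following fact. If a nonempty closed subset of $\mathbb R$ consists of positive weights and is invariant under both maps, then by (5) the time averages of the laws of $\lambda_t$, started in that set, are tight. Their limit points are steady states carried by the set.

*(ii)* Let $e_0=1$ and $e_{i+1}=(\gamma e_i+q)/p$, so that $1\le e_i=O(X^i)$. Put

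$$f_{iL}(u)=u\,e_{i+1}/e_i,\qquad f_{iH}(u)=-u/e_i.$$

These maps satisfy (12), because $\gamma c>pc>1$. Apply Proposition 4. The optimal weight process then conserves $|u|/e_i$. So for each $\sigma\in[0,1]$ the closed set $\{b_i\pm\varepsilon\sigma e_i:i\ge0\}$ is invariant and carries a steady state. These sets are pairwise disjoint.

*(i)* Since $\gamma\Gamma_0>1$, we can choose $B\in(0,\gamma c)$ such that $A=(\gamma+qB)/p$ satisfies $A^pB^q>1$. Note that $A>1$. Fix $K\ge A\max\{1,1/(X-X_0)\}$. For an integer $N$ to be chosen, let

$$e_i=K^{i-N-1}\quad(i\le N),\qquad e_i=X^{i-N}-X_0^{i-N}\quad(i>N).$$

This sequence is increasing, and $e_{i+1}/e_i$ is bounded uniformly in $i$ and $N$. For $i\le N$ we have $e_{L(i)}\ge Ae_i$. For $i>N$ we have $\gamma e_i\le pe_{L(i)}+qe_{H(i)}$, by Lemma 2(iii) and because $X^k-X_0^k\le0$ for $k\le0$. The following maps therefore meet the hypotheses of Proposition 4:

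$$f_{iH}(u)=-e_0\tanh(Bu/e_0),\qquad f_{iL}(u)=\frac{\gamma u-qf_{iH}(u)}p\qquad(i\le N),$$

$$f_{is}(u)=\frac{\gamma\,e_{s(i)}}{pe_{L(i)}+qe_{H(i)}}\,u\qquad(i>N).$$

None of them vanishes except at $u=0$. Define

$$\ell(i,u)=p\log|f_{iL}(u)/u|+q\log|f_{iH}(u)/u|,$$

extended continuously to $u=0$. This function is bounded. It equals $\log(A^pB^q)>0$ at $(i,0)$ for $i\le N$. For $i>N$ it has a lower bound that does not depend on $N$.

The chain of levels has an invariant distribution $\pi$, by the tightness argument above applied to the $b_i$. This distribution does not depend on $N$. Choose $N$ so large that $\sum_i\pi_i\ell(i,0)>0$, and apply Proposition 4. Regard $\ell$ as a bounded continuous function on $\mathscr J$, and place $\pi$ on the points $b_i$. Then $\pi$ is a steady state with $\int\ell\,d\pi>0$.

Now start the optimal process in $\mathscr J$ with $u_0\ne0$, and write $\lambda_t=b_{i_t}+\varepsilon u_t$. Then

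$$\sum_{t<T}E\,\ell(i_t,u_t)=E\log|u_T|-\log|u_0|.$$

Since $|u_T|\le C\lambda_T$, the right side is bounded above by (5) and Jensen's inequality. Any limit point $\pi'$ of the time averaged laws is thus a steady state with $\int\ell\,d\pi'\le0$. Hence $\pi'\ne\pi$. ∎

Theorems 1 and 2 together give the characterization announced in the introduction.

**Corollary 1.** *With two shocks, the steady state is unique for every utility function satisfying Assumption 1 and all $0<\delta<\beta<1$ if and only if (1) holds. For equally likely shocks, the condition is $\theta_H/\theta_L\le\sqrt2$.*

**Discussion of assumptions.** At $\theta_H/\theta_L=1+1/p$ we already have $\Gamma_0>1$. Restricting attention to bounded utility therefore does not move the threshold. The two-shock version of Example 2 in MPS has tastes $1$ and $2$, and it falls under Theorem 2(i) for every $p$.

Theorem 2 uses small discount factors and a specially designed utility function. It does not show that multiplicity survives perturbation of that function, or that it occurs for $\beta$ near one. With three or more shocks, the conditions of Theorem 1 are shown only to be sufficient. As in MPS, the shadow price $\psi$ is held fixed throughout.

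## Appendix A Proofs

**Proof of Proposition 1.** *Existence and continuity.* The objective in (2) equals

$$E\sum_t\beta^t\big[(1+\gamma^t(\lambda-1))\theta_{s_t}y_t-\kappa(y_t)\big].$$

For $\lambda$ in a compact subset of $\Lambda$, each bracket is upper semicontinuous and at most $C-\epsilon(|y_t|+\kappa(y_t))$, for some $C,\epsilon>0$. Take weights converging in $\Lambda$, and plans in $\Omega$ whose objectives at those weights are bounded below. Then $E\sum_t\beta^t|y_t|$ is bounded, so a subsequence of plans converges at every history. Since $\delta<\beta$, all continuation payoffs converge too. By Fatou's lemma, the limit plan lies in $\Omega$ and its objective is at least the upper limit of the objectives along the subsequence.

This gives existence. Strict concavity gives uniqueness, and the same compactness argument then gives continuity. Comparing the optimality inequalities at two weights shows that $w$ is nondecreasing, and that weights with equal $w$ have the same solution.

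*Multipliers.* Let $\mathscr P$ be the convex set of pairs $(\phi,U_0)$ with $\phi\le F$ for some plan in $\Omega$ delivering $U_0$. The solution of (2) maximizes

$$\sum_sp_s\big[\lambda\theta_sy_s-\kappa(y_s)+\beta\phi_s+\delta(\lambda-1)w_s\big]$$

over $y_s\in Y$ and $(\phi_s,w_s)\in\mathscr P$, subject to the first period constraints. A finite-dimensional concave program with finite value and affine constraints has Kuhn–Tucker multipliers if some feasible point lies in the relative interior of its domain (Rockafellar 1970, Theorem 28.2). A relative interior point that does not depend on $s$ is feasible here.

Maximizing the Lagrangian gives the expression in $\mathscr D(V^*)$. So the Bellman equation holds, and its minimizers are the Kuhn–Tucker vectors. For any minimizer, $y_s$ maximizes $\rho_sy-\kappa(y)$ and the continuation plan solves (2) at $1-\gamma+\gamma x_s$. This weight lies in $\Lambda$: if $v$ is unbounded below, any plan is improved at a nonpositive weight by lowering all first period utilities equally. Thus $w_s=w(1-\gamma+\gamma x_s)$.

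*Binding constraints.* The constraints between adjacent shocks imply the others, so some minimizer is supported on adjacent pairs. For this minimizer,

$$h_s=\eta_{s,s+1}-\eta_{s+1,s},\qquad k_s=\theta_s\eta_{s,s+1}-\theta_{s+1}\eta_{s+1,s}.$$

Incentive compatibility makes $y_s$ nondecreasing and $w_s$ nonincreasing in $s$, with $y_s=y_{s+1}$ exactly when $w_s=w_{s+1}$. Suppose that $y_s<y_{s+1}$. Each of $x_1,\dots,x_s$ then exceeds each of $x_{s+1},\dots,x_S$, so $h_s>0$. Hence $\eta_{s,s+1}>0$ and (3) holds. The reverse constraint is slack, so $k_s=\theta_sh_s>0$. If $y_s=y_{s+1}$, then (3) and (4) are immediate.

*Strict monotonicity.* Let $\lambda>0$, and let $s$ be the last shock with $y_s=y_1$. Then $k_s\ge0$, so $\rho_{s'}>0$ for some $s'\le s$. Thus $y_1$, and hence every $y_{s'}$, is interior, and $\rho_{s'}=\kappa'(y_{s'})$. Since $k_S=0$, we obtain $\bar\theta\lambda=\sum_{s'}p_{s'}\kappa'(y_{s'})$. Distinct positive weights therefore have distinct solutions, and $w$ is strictly increasing on $(0,\infty)$.

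If $\lambda\le0$ belongs to $\Lambda$, set $y_s=0$ and continue with the solution at $1-\gamma+\gamma\lambda$. This plan is feasible and maximizes the Lagrangian at $\eta=0$, so it is optimal. Hence $w(\lambda)=\delta w(1-\gamma+\gamma\lambda)$, and iterating extends strict monotonicity to $\mathbb R$. Finally, $g_s=w^{-1}(w_s)$ is uniquely determined and continuous. ∎

**Proof of Lemma 1.** By (a), $p\rho_L+q\rho_H=\bar\theta\lambda$ and $\lambda\le\rho_L\le\rho_H\le\bar\theta\lambda/q$. By (b) and (11), $0<y_L\le y_H\le W$ and $\kappa(y_s)\le\rho_sy_s$. Consider the plan $y_t=y_{s_t}(\lambda_t)$, where $\lambda_t$ is generated by $G$. Condition (c) gives the summability required in $\Omega$. Equations (11) give $W=\sum_sp_s(\theta_sy_s+\delta W\circ G_s)$, so (c) also gives $U_t=W(\lambda_t)$. The low type's constraint binds, and the high type's holds because $y_L\le y_H$. So the plan lies in $\Omega$.

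Take any plan $y'\in\Omega$, with continuation payoffs $U'_t$. Multiply the low type's constraint by $p(x_L(\lambda_t)-\lambda_t)\ge0$. Combining the result with the recursion for $U'_t$ gives

$$(\lambda_t-1)U_t'+E_t\big[\theta_{s_t}y_t'-\kappa(y_t')\big]\le E_t\big[\nu(\rho_{s_t}(\lambda_t))+\beta(\lambda_{t+1}-1)U'_{t+1}\big],$$

with equality for the candidate plan. Multiply by $\beta^t$, take expectations and sum over $t<T$.

The terminal term vanishes as $T\to\infty$. Indeed $\beta^TEU_T'\to0$, and the inequality $\lambda y\le\kappa(y)+\nu(\lambda)$ gives

$$0\le\beta^TE[\lambda_TU_T']\le\theta_H\beta^T\sum_{k\ge0}\delta^kE\big[\kappa(y'_{T+k})+\nu(\lambda_T)\big].$$

The right side tends to zero by the definition of $\Omega$ and by (c), since $\nu(\lambda)\le\lambda y_L(\lambda)\le\lambda W(\lambda)$.

The candidate is therefore optimal from every point of $\mathscr J$, and $w=W$ there. Hence $w\circ g_s=W\circ G_s=w\circ G_s$. Since $w$ is strictly increasing, $g_s=G_s$. ∎

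**Proof of Lemma 2.** *Step sizes in Case I.* We first find positive integers $m,n$ and $X_1>1$ with

$$pX_1^m+qX_1^{-n}=1,\qquad X_1^m\le\bar\theta<X_1^m(p+qX_1). \tag{14}$$

If $pc=1$, take $m=1$ and $n$ large. This works because the root $X_1>1$ increases to $1/p=\bar\theta$ as $n\to\infty$.

If $pc<1$, then $\bar\theta<1/p$. On $(1,1/p)$ define

$$T(a)=\frac{-\log\big((1-pa)/q\big)}{\log a}.$$

As a function of $\log a$, the numerator vanishes at zero and has positive second derivative, so $T'>0$. The equation in (14) holds whenever $T(a)=n/m$ and $X_1=a^{1/m}$. If $T(\bar\theta)$ is rational, take $a=\bar\theta$. Otherwise, continued fractions give arbitrarily large $m$ with $0<T(\bar\theta)-n/m<m^{-2}$. Then $a=T^{-1}(n/m)$ satisfies $0<\bar\theta-a=O(m^{-2})$, while $qa(X_1-1)\ge q(\log a)/m$. So (14) holds for large $m$.

The function $pz^m+qz^{-n}$ is strictly convex and equals one at $1$ and at $X_1$. For $\gamma$ just below one, it therefore equals $\gamma$ at points $1<X_0<X<X_1$, and $X\to X_1$ as $\gamma\to1$. Also

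$$X^m/\gamma=(p+qX^{-m-n})^{-1}<(p+qX_1^{-m-n})^{-1}=X_1^m.$$

Thus, for $\gamma$ close to one,

$$X^m<\gamma\bar\theta<X^m(p+qX). \tag{15}$$

*Step sizes in Case II.* Take $m=1$, $n=\infty$ and $X=\gamma/p>1$. The first inequality in (15) holds because $p\bar\theta>1$. For all $\gamma<1$ close enough to one, $pc$ is not an integer power of $X$.

*Weights.* Consider the random walk that steps by $+m$ with probability $pX^m/\gamma$ and by $-n$ otherwise. In Case II it always steps up. In Case I its drift is positive, because $X$ is the larger root. Let $\Delta_i$ be $X^i$ times the probability that the walk, started at $i$, is always positive. Then $\Delta_i=0$ for $i\le0$, $\Delta_i>0$ for $i\ge1$, and $\Delta_iX^{-i}\to1$. Conditioning on the first step gives

$$p\Delta_{i+m}+q\Delta_{i-n}=\gamma\Delta_i\qquad(i\ge1).$$

Put $\mu_0=-p(\Delta_1+\dots+\Delta_m)/(1-\gamma)$ and $\mu_i=\mu_{i-1}+\Delta_i$. Then $p\mu_{L(i)}+q\mu_{H(i)}=\gamma\mu_i$ holds at $i=0$, and hence for all $i$.

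Let $b_i=1+\sigma\mu_i$, with $\sigma>0$ small enough that $b_0>0$. Then $px_L+qx_H=\lambda$ and $x_L>x_H$ at each $b_i$. Both sequences $\rho_{is}$ are strictly increasing, $\rho_{iL}>b_i>0$, and

$$q(\rho_{iH}-\rho_{iL})=\bar\theta-1+\sigma\big(\bar\theta\mu_i-\mu_{i+m}/\gamma\big).$$

The last bracket tends to $+\infty$ because $X^m<\gamma\bar\theta$. So for small $\sigma$ the whole expression is positive for every $i$. Each difference $\rho_{jH}-\rho_{iL}$ is affine in $\sigma$ and equals $c$ at $\sigma=0$. Excluding countably many values of $\sigma$ therefore makes all the $\rho_{is}$ distinct.

Finally, $\rho_{iH}/\rho_{iL}\to\zeta=(\gamma\bar\theta X^{-m}-p)/q$. In Case I this lies in $(1,X)$ by (15). In Case II it equals $pc$. ∎

**Proof of Lemma 3.** Write $a_i=y_{iH}=(w_i-\delta w_{H(i)})/\bar\theta$. Let $I$ be the piecewise linear function through $(0,0)$ and the points $(\rho_{iH},a_i)$. Since $0<\rho_{iL}<\rho_{iH}$, the value $I(\rho_{iL})$ is a convex combination of $0,a_0,\dots,a_i$ whose coefficients do not depend on $\delta$. The coefficient $\alpha_i$ on $a_i$ is at most $\rho_{iL}/\rho_{iH}$, so $\bar\alpha=\sup_i\alpha_i<1$. By (11), $y_{iL}=I(\rho_{iL})$ exactly when

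$$w_{i+m}=w_{H(i)}+\frac{a_i-I(\rho_{iL})}\delta. \tag{16}$$

The right side depends only on $w_0,\dots,w_i$.

*Case II.* Put $w_0=1$ and impose (16) for every $i$. Let $a_{-1}=0$, and suppose that $a_j\ge Xa_{j-1}$ for $0\le j\le i$. Then

$$\bar\theta a_{i+1}\ge(1-\bar\alpha)(1-1/X)\,a_i/\delta.$$

For small $\delta$, independent of $i$, this gives $a_{i+1}\ge Xa_i$. By induction, $a_i-a_{i-1}\ge(1-1/X)a_0X^i$, so the slopes of $I$ are bounded away from zero. All the points $(\rho_{is},y_{is})$ lie on the graph of $I$. The ordering and (i) therefore follow from Lemma 2. Claim (ii) follows from $w_{i+1}\le1+w_i/(\delta\bar\theta)$.

*Case I.* Since $\zeta<X$, there is an $M$ such that $\rho_{i-1,H}<\rho_{iL}<\rho_{iH}$ for all $i>M$. Let $R=\delta^{-1/m}$. Put $w_i=R^i$ for $i<m$, and impose (16) for $0\le i\le M$. With $w^*=w_{M+m}$, put

$$w_i=w_{i-1}+w^*X^{-i}\qquad(i>M+m).$$

This sequence is bounded, which is (ii).

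Let $\delta\to0$. By induction, $w_iR^{-i}$ has a positive limit for each $i\le M+m$. Indeed, if this is so up to $i\le M$, then $a_i\sim w_i/\bar\theta$, and (16) gives $w_{i+m}\sim(1-\alpha_i)a_iR^m$. Hence, for small $\delta$, the $w_i$ are increasing and $0<a_0<\dots<a_M$. The points $(\rho_{is},y_{is})$ with $i\le M$ lie on the graph of $I$ and so are correctly ordered.

Let $D_i=w_i-w_{i-1}$. We claim that, uniformly in $i>M$,

$$\delta\,(w_{i+m}-w_{H(i-1)})=o(D_i)\qquad\text{as }\delta\to0.$$

For $M<i\le M+m$, the left side is $O(\delta w^*)=O(R^M)$, while $D_i$ has order $R^i$. For $i>M+m$, the left side is at most $C\delta w^*X^{-i}=C\delta D_i$, with $C$ independent of $i$ and $\delta$. This proves the claim. By (11), for $i>M$,

$$a_i-a_{i-1}=(1+o(1))\,D_i/\bar\theta,\qquad\delta D_i\le a_i-y_{iL}=o(D_i).$$

So for small $\delta$ we have $a_{i-1}<y_{iL}<a_i$ for all $i>M$, which completes the ordering. For fixed $\delta$, both gaps are at least a constant times $X^{-i}=\omega_iX^i$. This gives (i). ∎

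## References

Atkeson, A. and R. Lucas (1992). On efficient distribution with private information. *Review of Economic Studies 59*, 427–453.

Barnsley, M. and J. Elton (1988). A new class of Markov processes for image encoding. *Advances in Applied Probability 20*, 14–32.

Benaïm, M. and S. Schreiber (2009). Persistence of structured populations in random environments. *Theoretical Population Biology 76*, 19–34.

Bloedel, A., R. V. Krishna, and O. Leukhina (2025). Insurance and inequality with persistent private information. *Econometrica 93*, 821–857.

Boldrin, M. and L. Montrucchio (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory 40*, 26–39.

Diaconis, P. and D. Freedman (1999). Iterated random functions. *SIAM Review 41*, 45–76.

Farhi, E. and I. Werning (2007). Inequality and social discounting. *Journal of Political Economy 115*, 365–402.

Foss, S., V. Shneer, J. Thomas, and T. Worrall (2018). Stochastic stability of monotone economies in regenerative environments. *Journal of Economic Theory 173*, 334–360.

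Hopenhayn, H. and E. Prescott (1992). Stochastic monotonicity and stationary distributions for dynamic economies. *Econometrica 60*, 1387–1406.

Kocherlakota, N. (1996). Implications of efficient risk sharing without commitment. *Review of Economic Studies 63*, 595–609.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*, 1589–1631.

Messner, M., N. Pavoni, and C. Sleet (2012). Contractive dual methods for incentive problems. IGIER Working Paper 466.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*, 133–172.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sleet, C. and S. Yeltekin (2009). Social credibility, social patience and long run inequality. Working paper, Carnegie Mellon University.
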